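# The Order of the Rank Threshold for Exact Penalization of Bound Constrained Correlation Matrix Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Sun calibrate a correlation matrix under rank and bound constraints by penalizing the sum of all but its $r$ largest eigenvalues. They observed that this penalty was exact in all their experiments. We determine, up to absolute constants, the rank from which exactness can be guaranteed. Suppose that the constrained entries form a $\chi$-colorable graph of maximum degree at most $\Delta$, and that some correlation matrix with smallest eigenvalue at least $\sigma>0$ satisfies the bounds. For $\Delta\ge12$ and $4\le\chi\le\Delta+1$, the worst-case threshold over all matrix sizes has order $\Delta+\chi\Delta(1-\sigma)/\sigma$. For every rank between 3 and a constant multiple of this quantity, we construct feasible problems satisfying the Slater condition for which no penalty parameter is exact, and others in which a matrix of too large a rank is a local minimizer for every parameter. Above another constant multiple, all local minimizers have the required rank once the parameter exceeds an explicit value. We also show, for $\Delta\ge8$ and $\sigma\le1/2$, that feasibility alone can require a rank of order $\min\{\Delta^2/\sigma,(\Delta/\sigma)^{4/3}\}$.

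**Key words:** correlation matrix, rank constraint, exact penalty, Slater condition, lower bound

## 1 Introduction

Factor models in finance call for correlation matrices of low rank, while stress tests fix some correlations and confine others to intervals. Gao and Sun [9] proposed a method that handles both requirements together. This paper concerns the limits of the penalty on which their method rests.

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm $\|\cdot\|$. A *constraint system* consists of a graph $G$ on $\{1,\dots,n\}$ and a nonempty closed interval $I_{ij}\subseteq[-1,1]$ for each edge $ij$. An interval may be a single point. Put
$$\Omega:=\{X\succeq0\mid X_{ii}=1\text{ for all }i,\ X_{ij}\in I_{ij}\text{ for all edges }ij\},\qquad \Omega_r:=\{X\in\Omega\mid \operatorname{rank}(X)\le r\}.$$
Given $C\in\mathcal S^n$ and an entrywise nonnegative $H\in\mathcal S^n$, the calibration problem is
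$$\min\ \theta(X):=\tfrac12\|H\circ(X-C)\|^2\quad\text{s.t.}\quad X\in\Omega_r, \tag{1}$$
where $\circ$ is the Hadamard product. With the eigenvalues in non-increasing order, let $\tau(X):=\sum_{i>r}\lambda_i(X)$. The majorized penalty approach of [9] solves
$$\min\ f_c(X):=\theta(X)+c\,\tau(X)\quad\text{s.t.}\quad X\in\Omega. \tag{2}$$
The penalty is *exact* if (1) and (2) have the same global solutions for all large $c$.

Gao and Sun proved that a solution of (2) has $\tau=O(1/c)$, and that it solves (1) if its rank is at most $r$ [9, Propositions 3.1 and 3.2]. They always reached the required rank numerically, but had no proof that this must happen. Bi and Pan [3] settled the case without off-diagonal constraints, where they established $\operatorname{dist}(X,\Omega_r)\le(1+2n)\tau(X)$ and hence exactness. Qian, Pan and Liu [16] gave normal cone criteria for such Lipschitz error bounds on more general sets. For general affine constraints, Chen, Sun and Zhang [6] obtained a Hölder error bound, whose exponent is too small to yield exactness. Lipschitz error bounds cannot settle the question for (1), since four zero constraints already destroy them (Remark 3.3).

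Other work bounds the rank needed for feasibility. The theorem of Barvinok [2] and Pataki [15] gives rank $O(\sqrt{n\Delta})$ when $G$ has maximum degree $\Delta\ge1$. The Gram dimension of Laurent and Varvitsiotis [12] is at most the treewidth plus one. Both bounds can grow with $n$ at a fixed degree. For factorized semidefinite programs, relative errors of order $1/r$ were proved in [13], and bounds of this type in the presence of a constraint graph are studied in [19]. These results do not decide whether (2) is exact.

We measure a constraint system by three parameters. Let $\mathcal K(\Delta,\chi,\sigma)$ be the class of systems, of any size $n$, such that $G$ has maximum degree at most $\Delta$, $G$ is $\chi$-colorable, and $\Omega$ contains a matrix $X^0\succeq\sigma I$. Here $0<\sigma\le1$, and throughout we write
$$\omega:=(1-\sigma)/\sigma .$$
Let $R(\Delta,\chi,\sigma)$ be the least positive integer such that, for every $r\ge R(\Delta,\chi,\sigma)$, the penalty is exact for all $H$, all $C$ and all systems in this class with $\Omega_r\ne\emptyset$. Our main result is that, for integers $\Delta\ge12$ and $4\le\chi\le\Delta+1$,
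$$\max\{\Delta,\ 10^{-6}\chi\Delta\omega\}\ <\ R(\Delta,\chi,\sigma)\ \le\ (\Delta+1)(3+\chi\omega)+1 . \tag{3}$$
If only the degree is restricted, we may take $\chi=\Delta+1$, and the threshold has order $\Delta+\Delta^2(1-\sigma)/\sigma$. In particular, the Slater condition does not guarantee exactness at any rank $r\ge3$, even with at most twelve off-diagonal constraints in each row.

The lower bound is the main construction. It uses a stress that is positive on first-order motions, as in the prestress stability of Connelly and Whiteley [7]. Our stress lives on a three-dimensional discrete torus and has one negative eigenvalue, which gives an unstable motion in each of the $r$ coordinates. We block all these motions by sparse zero constraints. This is possible because of the "crushed ice" effect of Rauch and Taylor [17]: in dimension three, pinning a sparse lattice of points raises the lowest Laplacian eigenvalue in proportion to the density of the lattice.

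Section 2 collects the tools. Section 3 proves the upper bound in (3), and Section 4 proves the lower bound. Section 5 gives a lower bound on the rank needed for feasibility, which applies to every method for (1). Section 6 concludes.

## 2 Preliminaries

We write $E$ for the matrix of all ones, $e_\ell$ for the coordinate vectors, $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_2$ for the spectral norm. The diagonal part of $Y$ is $\operatorname{Diag}(Y)$. The matrix $\pi(X)$ agrees with $X$ on the diagonal and on the edges of $G$, and is zero elsewhere. We may assume $r<n$, since otherwise $\tau=0$.

For $X\succeq0$ we have
$$\tau(X)=\min\{\|U\|^2\mid X=VV^T+UU^T,\ V\in\mathbb R^{n\times r},\ U\in\mathbb R^{n\times n}\}. \tag{4}$$
Indeed, the spectral decomposition gives a pair with $\|U\|^2=\tau(X)$. For any other pair, take an orthogonal projector $P$ of rank $n-r$ with $PV=0$. Fan's principle [8] gives $\tau(X)\le\langle P,X\rangle\le\|U\|^2$.

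We shall also use the following continuity property. If $X\succeq0$ tends to $\bar V\bar V^T$, where $\bar V\in\mathbb R^{n\times r}$, then optimal pairs in (4) can be chosen so that
$$(V,U)\to(\bar V,0). \tag{5}$$
To see this, note that $\|U\|^2=\tau(X)\to0$. Every accumulation point of $V$ therefore equals $\bar VQ$ for an orthogonal $Q$. It suffices to multiply $V$ by the orthogonal matrix that brings it closest to $\bar V$.

The first lemma turns a first-order motion that cannot be continued in $\Omega_r$ into a failure of exactness.

**Lemma 2.1** *Suppose that $\Omega$ contains a matrix $X^0\succ0$. Let $\bar X=\bar V\bar V^T\in\Omega_r$ with $\bar V\in\mathbb R^{n\times r}$, and let $D\in\mathcal S^n$ and $W\in\mathbb R^{n\times r}$ satisfy:*

*(a) $\langle D,X-\bar X\rangle=0$ for all $X\in\Omega_r$ near $\bar X$;*

*(b) the matrix $\dot X:=\bar VW^T+W\bar V^T$ has $\pi(\dot X)=0$ and $\langle D,\dot X\rangle>0$.*

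*Take $H=E$ and $C=\bar X+\varepsilon D$ with $\varepsilon>0$ small enough. Then $\bar X$ is the unique solution of (1), and for every $c>0$ every global solution of (2) has rank greater than $r$.*

**Proof.** We have
$$\theta(X)-\theta(\bar X)=\tfrac12\|X-\bar X\|^2-\varepsilon\langle D,X-\bar X\rangle .$$
Suppose that (a) holds within distance $\delta$ of $\bar X$, and take $\varepsilon\|D\|<\delta/2$. Then the right side is positive on $\Omega_r\setminus\{\bar X\}$.

Let $B:=\pi(WW^T)$. For small $t>0$ put $s:=t^2\|B\|_2/\lambda_n(X^0)<1$ and
$$X_t:=(1-s)(\bar V+tW)(\bar V+tW)^T+\big[sX^0-(1-s)t^2B\big].$$
The bracket is positive semidefinite and has trace $O(t^2)$. Also $\pi(X_t)=\pi((1-s)\bar X+sX^0)$. Hence $X_t\in\Omega$, and $\tau(X_t)=O(t^2)$ by (4). For fixed $c$,
$$f_c(X_t)=\theta(\bar X)-\varepsilon t\langle D,\dot X\rangle+O(t^2)<\theta(\bar X)$$
when $t$ is small. Since $f_c\ge\theta(\bar X)$ on $\Omega_r$, no point of $\Omega_r$ solves (2). □

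The second lemma is a standard discrete form of the crushed ice effect. We regard $\mathbb Z_m^3$ as a 6-regular graph, and $\sum_{i\sim j}$ denotes a sum over its unordered edges.

**Lemma 2.2** *Let $L\ge2$ and let $m$ be a multiple of $2L$. If $f:\mathbb Z_m^3\to\mathbb R$ vanishes on one of the $L^3$ residue classes modulo $L$, then*
$$\sum_i f_i^2\le28L^3\sum_{i\sim j}(f_i-f_j)^2 .$$

**Proof.** See Appendix A. □

## 3 Exactness above the threshold

In this section we test second-order optimality with motions that move each vector orthogonally to itself and to its neighbors. Averaging over projected directions follows [13]. The distortion caused by the projections is removed by a power series argument in the manner of Krivine [11], adapted to graphs as in [5].

**Lemma 3.1** *Let $G$ be $\chi$-colorable, let $d\ge1$ and $r>3d$, and let $\mathcal L_1,\dots,\mathcal L_n$ be subspaces of $\mathbb R^r$ of dimension at most $d$. Suppose that $Y=\pi(Y)\in\mathcal S^n$ satisfies*
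$$\sum_{i,j}Y_{ij}\langle w_i,w_j\rangle\ge0\quad\text{whenever } w_i\perp\mathcal L_i\text{ for all }i .$$
*Then $Y_{ii}\ge0$ for all $i$, and $Y+\delta\operatorname{Diag}(Y)\succeq0$ with $\delta:=\chi d/(r-3d)$.*

**Proof.** Taking only one $w_i$ nonzero gives $Y_{ii}\ge0$. Enlarge each $\mathcal L_i$ to dimension exactly $d$. Let $Q_i$ be the orthogonal projector onto it, and put $P_i:=I-Q_i$. Define
$$\Gamma_{ij}:=\langle Q_i,Q_j\rangle,\qquad a:=r-2d,\qquad A_{ij}:=\langle P_i,P_j\rangle=a+\Gamma_{ij}.$$
Then $\Gamma\succeq0$, $0\le\Gamma_{ij}\le d$ and $\Gamma_{ii}=d$. For $x\in\mathbb R^n$, apply the hypothesis to $w_i=x_iP_ie_\ell$ and sum over $\ell$. This gives $Y\circ A\succeq0$.

Let $K^+$ and $K^-$ be the sums of the even and of the odd Hadamard powers of $\Gamma/a$, the zeroth power being $E$. The series converge because $\eta:=d/a<1$. Both sums are positive semidefinite, and
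$$K^+_{ij}-K^-_{ij}=a/A_{ij},\qquad K^-_{ii}=\eta/(1-\eta^2).$$
Fix a proper coloring. Set $N_{ij}:=\chi-1$ if $i$ and $j$ have the same color, and $N_{ij}:=-1$ otherwise. The Cauchy–Schwarz inequality gives $N\succeq0$, so $K:=K^++N\circ K^-\succeq0$. On the edges $A_{ij}K_{ij}/a=1$, while
$$A_{ii}K_{ii}/a=1+(1+\eta)\frac{\chi\eta}{1-\eta^2}=1+\delta .$$
Thus $Y+\delta\operatorname{Diag}(Y)=(Y\circ A)\circ K/a$, which is positive semidefinite by the Schur product theorem. □

The multipliers of (2) need not be unique. We therefore obtain approximate multipliers from a smooth exterior penalty, a familiar device in second-order optimality theory (see, e.g., [1]).

**Theorem 3.2** *Consider a system in $\mathcal K(\Delta,\chi,\sigma)$, and suppose that $r>(\Delta+1)(3+\chi\omega)$. Define*
$$\delta:=\frac{\chi(\Delta+1)}{r-3(\Delta+1)},\quad t:=\frac\sigma\delta-(1-\sigma)>0,\quad h:=\max_{i,j}H_{ij},\quad \gamma:=\max_{X\in\Omega}\|\nabla\theta(X)\|_2 .$$
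*If $c>2(\gamma+nh^2)(1+n/t)$, then every local minimizer of (2) has rank at most $r$. In particular, $\Omega_r\neq\emptyset$ and the penalty is exact.*

**Proof.** Let $\bar X$ be a local minimizer with $\tau(\bar X)>0$, and let $(\bar V,\bar U)$ be an optimal pair in (4). Write $X=VV^T+UU^T$. By (4), the pair $(\bar V,\bar U)$ minimizes $\theta(X)+c\|U\|^2$ subject to $X\in\Omega$ on some closed ball $\mathcal B$ centered at that pair.

Put $I_{ii}:=\{1\}$, and let $\varphi(X)$ be the sum of $\operatorname{dist}(X_{ij},I_{ij})^4$ over the diagonal and the edges. This function is convex, twice continuously differentiable, and depends only on $\pi(X)$. For $p=1,2,\dots$, minimize
$$F_p(V,U):=\theta(X)+c\|U\|^2+p\,\varphi(X)+\|(V,U)-(\bar V,\bar U)\|^4$$
over $\mathcal B$. The minimum is at most $f_c(\bar X)$. Hence every accumulation point of the minimizers has $\varphi=0$, and the last term then forces it to equal $(\bar V,\bar U)$. So the minimizers converge to $(\bar V,\bar U)$ and are eventually interior points of $\mathcal B$. From now on $(V,U)$ denotes the $p$th minimizer, and $o(1)$ refers to $p\to\infty$.

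Set
$$Y:=p\nabla\varphi(X),\qquad S:=\nabla\theta(X)+Y,\qquad T:=UU^T/\|U\|^2 .$$
Note that $Y=\pi(Y)$ and $\|U\|^2\to\tau(\bar X)>0$. The first-order conditions read $SV=o(1)$ and $(S+cI)U=o(1)$. They give $\langle S,T\rangle=-c+o(1)$ and $\langle S,X\rangle\le o(1)$. Convexity of $\varphi$ and $\varphi(X^0)=0$ give $\langle Y,X^0-X\rangle\le0$. Since $\operatorname{tr}T=1$ and $\operatorname{tr}X\to n$, we obtain
$$\langle Y,T\rangle\le\gamma-c+o(1),\qquad \langle Y,X^0\rangle\le\gamma n+o(1). \tag{6}$$

Let $\mathcal L_i$ be spanned by the rows of $V$ indexed by $i$ and its neighbors, so $\dim\mathcal L_i\le\Delta+1$. If the rows of $W$ satisfy $w_i\perp\mathcal L_i$, then $\dot X:=VW^T+WV^T$ has $\pi(\dot X)=0$. The Hessian of $\varphi$ therefore vanishes on $\dot X$. The second-order condition in the direction $(W,0)$ becomes
$$2\langle S,WW^T\rangle+\|H\circ\dot X\|^2\ge-o(1)\|W\|^2,$$
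uniformly in $W$. Moreover, $\|\dot X\|^2\le4\|V\|^2\|W\|^2\le(4n+o(1))\|W\|^2$. Thus $Y':=Y+MI$ satisfies the hypothesis of Lemma 3.1 with $d=\Delta+1$, for some $M=\gamma+2nh^2+o(1)$.

The matrix $Z:=X^0-\sigma I+tT$ is positive semidefinite, and $Z_{ii}\le1-\sigma+t=\sigma/\delta$. By Lemma 3.1,
$$\langle Y',X^0+tT\rangle=\sigma\operatorname{tr}Y'+\langle Y',Z\rangle\ge\sum_iY'_{ii}(\sigma-\delta Z_{ii})\ge0 .$$
Combining this with (6) and letting $p\to\infty$ yields $tc\le2(\gamma+nh^2)(n+t)$, a contradiction.

Finally, (2) has a global minimizer because $\Omega$ is compact. All such minimizers lie in $\Omega_r$, where $f_c=\theta$. Hence (1) and (2) have the same solutions. □

For $H=0$, the theorem says that every local minimizer of $\tau$ on $\Omega$ lies in $\Omega_r$. This is the problem proposed in [9, Remark 3.3] for finding a feasible point. When the identity matrix satisfies the bounds, as in [9, Example 5.6], the hypothesis on the rank reduces to $r>3(\Delta+1)$.

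**Remark 3.3** Theorem 3.2 does not come from a Lipschitz error bound. Let $r\ge3$, impose $\langle x_a,y_b\rangle=0$ for $a,b\in\{1,2\}$, and add $r$ unconstrained vertices. Give the latter the vectors $e_1,\dots,e_r\in\mathbb R^{r+1}$, and take
$$x_1=e_1,\quad y_1=e_2,\quad x_2=\sqrt{1-2t^2}\,e_1+t(e_3+e_{r+1}),\quad y_2=\sqrt{1-2t^2}\,e_2+t(e_3-e_{r+1}).$$
The Gram matrix lies in $\Omega$ and has $\tau\le2t^2$. A point of $\Omega_r$ within distance $O(t^2)$ would have a realization in $\mathbb R^r$ in which both $x_2-x_1$ and $y_2-y_1$ equal $te_3+O(t^2)$. This is impossible for small $t$, since these differences must be orthogonal.

**Remark 3.4** Local minimizers cannot be replaced by the B-stationary points of [9]. Without off-diagonal constraints, $X=C=I$ is B-stationary for every $c$. Indeed, the B-subdifferential of $\tau$ at $I$ contains a diagonal matrix, and all diagonal matrices are normal to $\Omega$.

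## 4 Counterexamples below the threshold

We construct systems with each of the following two properties.

**(F1)** For $H=E$ and some $C$ with unit diagonal, problem (1) has a unique solution, but for every $c>0$ every global solution of (2) has rank greater than $r$.

**(F2)** $\Omega_r\ne\emptyset$, but $\tau$ has a local minimizer $\hat X$ on $\Omega$ of rank greater than $r$.

In case (F2), take $H=E$ and $C=\hat X$. Then $\hat X$ is a strict local minimizer of (2) for every $c>0$. It also minimizes every convex majorant of $f_c$ that touches $f_c$ at $\hat X$. The method of [9], started at this solution of the convex relaxation, therefore never moves, whatever the value of $c$.

### 4.1 Ranks up to the degree

**Proposition 4.1** *Let $\Delta\ge7$ and $3\le r\le\Delta$. Each of (F1) and (F2) occurs in $\mathcal K(\Delta,4,1)$.*

**Proof.** For (F1), take vertices $x_1,x_2,y_1,y_2,z_1,z_2,o$ and $g_4,\dots,g_r$. Prescribe zero correlation between:

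- each $x_a$ and each $y_b$;
- $z_1$ and each of $x_1,y_2,o$;
- $z_2$ and each of $x_2,y_1,o$;
- each $g_\ell$ and each of the first seven vertices.

The maximum degree is at most $\max\{r,7\}$, and $I\in\Omega$. The sets $\{x_1,x_2,o\}$, $\{y_1,y_2\}$, $\{z_1,z_2\}$ and $\{g_4,\dots,g_r\}$ are color classes. Let $\bar X$ be the Gram matrix of
$$x_1=x_2=e_1,\quad y_1=y_2=e_2,\quad z_1=z_2=e_3,\quad o=(e_1+e_2)/\sqrt2,\quad g_\ell=e_\ell .$$

Realize a nearby $X\in\Omega_r$ in $\mathbb R^r$. The vectors $g_\ell$ are independent, so the other seven lie in a space of dimension three. The spans of $\{x_1,x_2\}$ and $\{y_1,y_2\}$ are orthogonal, so one of them is a line. As $X$ is near $\bar X$, this means $x_1=x_2$ or $y_1=y_2$. In either case $z_1$ and $z_2$ are orthogonal to the same two independent vectors, and hence $z_1=z_2$. It follows that $X_{x_2z_1}=0$.

Let $W$ have rows $e_3$, $-e_3$ and $e_2-e_1$ at $x_2$, $y_1$ and $z_2$, respectively, and zero rows elsewhere. Then $\pi(\dot X)=0$ and $\dot X_{x_2z_1}=1$. Lemma 2.1 applies, with $D$ equal to one in positions $(x_2,z_1)$ and $(z_1,x_2)$ and zero elsewhere.

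For (F2), let $n=r+1$. Impose $X_{12}\le1/2$, and $X_{1j}=X_{2j}=0$ for $j\ge3$. The graph is 3-colorable with maximum degree $r$, and $I\in\Omega$. Choosing $X_{12}=-1$ gives a point of $\Omega_r$. Let $\hat X$ have $\hat X_{12}=\hat X_{21}=1/2$ and all other off-diagonal entries zero. For $X\in\Omega$ near $\hat X$ we have $\tau(X)=1-X_{12}\ge1/2=\tau(\hat X)$. □

### 4.2 The pinned torus

In this subsection we assume
$$\Delta\ge12,\qquad 4\le\chi\le\Delta+1,\qquad \Delta<r\le10^{-6}\chi\Delta\omega . \tag{7}$$

*Parameters.* Put $b:=\lfloor\Delta/12\rfloor$ and $k:=\min\{b,\lfloor\chi/2\rfloor\}$. Then $b\ge(\Delta+1)/24$ and $k\ge\chi/24$. Let $L$ be the least even integer with $bL^3\ge r$. Since $r>12b$, we have $L\ge4$, and so $bL^3\le8b(L-2)^3<8r$.

Let $m$ be the least multiple of $2L$ with $m\ge34L^{3/2}$; then $m\le36L^{3/2}$. The smallest positive Laplacian eigenvalue of $\mathbb Z_m^3$ is $\mu:=4\sin^2(\pi/m)$. From $36/m^2\le\mu\le4\pi^2/m^2$ we get
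$$\frac1{36L^3}\le\mu<\frac1{28L^3}. \tag{8}$$
Set $\rho:=1-\mu/6$ and $\nu(\alpha):=\alpha+(1-\alpha)/k$. Define $\beta\in(0,1)$ by $\beta=\rho\,\nu(\beta)$. Then
$$\frac\beta{1-\beta}=\frac{\rho}{k(1-\rho)}<\frac{216L^3}{k}<\frac{1728\,r}{bk}<\frac{10^6r}{\chi\Delta}\le\omega,\qquad\text{so}\qquad 1-\beta>\sigma . \tag{9}$$

For $i\in\mathbb Z_m^3$, let $i':=i+(m/2,m/2,m/2)$ be its antipode, and let $\epsilon(i)\in\{0,1\}$ be the parity of $i_1+i_2+i_3$. Adjacent points have opposite parities. The parity is constant on each residue class modulo $L$, and $i'$ lies in the class of $i$.

Define a unit vector in the first six coordinates of $\mathbb R^r$ by
$$\xi_i:=3^{-1/2}\big(\cos(2\pi i_a/m),\ \sin(2\pi i_a/m)\big)_{a=1,2,3}.$$
We have $\xi_{i'}=-\xi_i$, and $\langle\xi_i,\xi_j\rangle=\rho$ when $i\sim j$.

Since $r>12k$, we can choose disjoint sets $J_0,J_1\subset\{7,\dots,r\}$ of size $k-1$, and an index $\ell_*\in\{7,\dots,r\}$ outside both. Assign each index in $\{7,\dots,r\}$ to a residue class modulo $L$, with at most $b$ indices per class. Do this so that all of $J_0$ goes to a class of parity 1 and all of $J_1$ goes to a class of parity 0. This is possible because $k-1\le b$ and $bL^3\ge r$.

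*Vertices and reference vectors.* Take $k$ vectors in $\mathbb R^{k-1}$ with Gram matrix $I-E/k$. Their sum is zero. Let $g^\epsilon_1,\dots,g^\epsilon_k$ be copies of them in the coordinates $J_\epsilon$. There are two kinds of vertices.

- Each $i\in\mathbb Z_m^3$ has a *cell* of $k$ vertices $(i,a)$, with reference vectors
$$\bar v_{(i,a)}:=\sqrt{\nu(\beta)}\,\xi_i+\sqrt{1-\beta}\,g_a^{\epsilon(i)}.$$
- Each antipodal pair $\{i,i'\}$ has its own set $Z(i)=Z(i')$ of *pins*. Five pins have reference vectors forming an orthonormal basis of the orthogonal complement of $\xi_i$ in $\mathbb R^6$. For each index $\ell$ assigned to the class of $i$, there is one more pin, with reference vector $e_\ell$.

Let $\bar V$ have these unit vectors as its rows, and put $\bar X:=\bar V\bar V^T$.

*Constraints.* For $s\in[0,1)$ put $\alpha_s:=(1-s)\beta+s$. Prescribe the correlation $\alpha_s$ between any two distinct vertices in the same cell or in adjacent cells. Prescribe the correlation zero between every vertex of cell $i$ and every pin in $Z(i)$. Denote the resulting feasible sets by $\Omega^s$ and $\Omega^s_r$.

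**Lemma 4.2** *For all sufficiently small $s\ge0$, this system belongs to $\mathcal K(\Delta,\chi,\sigma)$ and has a feasible matrix of rank $2k+1\le r$. Moreover, $\bar X\in\Omega_r^0$.*

**Proof.** A cell vertex has degree at most $(7k-1)+5+b\le12b\le\Delta$, and a pin has degree $2k$. Give $(i,a)$ the color $(\epsilon(i),a)$, and give the pins in $Z(i)$ the color $(1-\epsilon(i),1)$. This is a proper coloring with $2k\le\chi$ colors.

Consider the block diagonal matrix equal to $\alpha_sE+(1-\alpha_s)I$ on the cell vertices and to $I$ on the pins. It lies in $\Omega^s$. Its smallest eigenvalue is $(1-s)(1-\beta)$, which exceeds $\sigma$ for small $s$ by (9).

For a feasible matrix of rank $2k+1$, take $2k$ unit vectors with mutual inner products $\alpha_s$, and give them to the cell vertices according to color. Give all pins one further unit vector orthogonal to these.

Finally, two reference vectors in the same cell have inner product $\nu(\beta)-(1-\beta)/k=\beta$. In adjacent cells the inner product is $\rho\nu(\beta)=\beta$. The pins in $Z(i)$ are orthogonal to cell $i$, because no index of $J_{\epsilon(i)}$ is assigned to the class of $i$. □

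The next proposition contains the essential estimate.

**Proposition 4.3** *There is an open neighborhood $\mathcal N$ of $\bar X$ with the following properties.*

*(a) If $s\in[0,1)$ and $X\in\Omega^s\cap\mathcal N$, then $\tau(X)\ge skm^3$.*

*(b) If $X\in\Omega_r^0\cap\mathcal N$, then for each $i$ the $2k$ rows of $X$ indexed by cells $i$ and $i'$ sum to zero.*

**Proof.** For a vector valued function $f$ on $\mathbb Z_m^3$, write
$$\|f\|^2:=\sum_i|f_i|^2,\qquad \mathcal E(f):=\sum_{i\sim j}|f_i-f_j|^2-\mu\|f\|^2,\qquad f_i^\pm:=\tfrac12(f_i\pm f_{i'}).$$
The antipodal map is a graph automorphism, and $f^-$ has mean zero. Hence
$$\mathcal E(f)=\mathcal E(f^+)+\mathcal E(f^-)\ge\mathcal E(f^+). \tag{10}$$

For $f:\mathbb Z_m^3\to\mathbb R^r$ define
$$\mathcal Q(f):=\sum_i\Big(\langle f_i,\xi_i\rangle^2+\sum_{z\in Z(i)}\langle f_i,\bar v_z\rangle^2\Big).$$
If $\mathcal Q(f)=0$, then the first six coordinates of $f$ vanish, and each other coordinate vanishes on a residue class. By Lemma 2.2 and (8), $\mathcal E$ is positive definite on the kernel of $\mathcal Q$. Compactness of the unit sphere then gives constants $\kappa,K>0$ such that
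$$\mathcal E(f)\ge2\kappa\|f\|^2-K\mathcal Q(f)\quad\text{for all }f:\mathbb Z_m^3\to\mathbb R^r. \tag{11}$$

Let $X\in\Omega^s\cap\mathcal N$, and take an optimal pair $(V,U)$ in (4). By (5), we can make $\eta:=\|V-\bar V\|+\|U\|$ as small as we wish by shrinking $\mathcal N$, independently of $s$. Let $p_i$ and $q_i$ be the averages of the rows of $V$ and $U$ over cell $i$, and put $y_i:=(p_i,q_i)$. For a pin $z$, denote its rows by $v_z$ and $u_z$.

The constraints give $|y_i|^2=\nu(\alpha_s)$, and $\langle y_i,y_j\rangle=\alpha_s$ when $i\sim j$. The function $\alpha\mapsto\rho\nu(\alpha)-\alpha$ is affine, vanishes at $\beta$, and equals $-\mu/6$ at 1. Therefore
$$\mathcal E(y)=6m^3\big(\rho\nu(\alpha_s)-\alpha_s\big)=-\mu sm^3. \tag{12}$$

The zero constraints for $z\in Z(i)$, and the equality $|y_i|=|y_{i'}|$, give respectively
$$\langle p_i^+,v_z\rangle=-\langle q_i^+,u_z\rangle,\qquad \langle p_i^+,p_i^-\rangle=-\langle q_i^+,q_i^-\rangle .$$
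Each of $|v_z-\bar v_z|$, $|q_i^+|$ and $|p_i^--\sqrt{\nu(\beta)}\,\xi_i|$ is at most $\eta$. It follows that
$$|\langle p_i^+,\bar v_z\rangle|\le\eta(|p_i^+|+|u_z|),\qquad \sqrt{\nu(\beta)}\,|\langle p_i^+,\xi_i\rangle|\le\eta(|p_i^+|+|q_i^-|).$$
Squaring and summing, we find a constant $K'$, depending only on the construction, with
$$\mathcal Q(p^+)\le K'\eta^2\Big(\|p^+\|^2+\|q^-\|^2+\sum_z|u_z|^2\Big).$$
Choose $\mathcal N$ so that $KK'\eta^2\le\min\{\kappa,\mu/k\}$. By (10), (11) and $\mathcal E(q^+)\ge-\mu\|q^+\|^2$,
$$\mathcal E(y)\ge\mathcal E(p^+)+\mathcal E(q^+)\ge\kappa\|p^+\|^2-\frac\mu k\Big(k\|q^+\|^2+k\|q^-\|^2+\sum_z|u_z|^2\Big).$$
Now $\|q^+\|^2+\|q^-\|^2=\|q\|^2$, and $q_i$ is an average of $k$ rows of $U$. The expression in parentheses is therefore at most $\|U\|^2=\tau(X)$. Together with (12), this gives
$$\tau(X)\ge skm^3+\frac{k\kappa}{\mu}\|p^+\|^2 ,$$
which proves (a). If $s=0$ and $\tau(X)=0$, then $U=0$ and $p^+=0$, which proves (b). □

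### 4.3 The lower bound

**Theorem 4.4** *Let $\Delta\ge12$, $4\le\chi\le\Delta+1$ and $0<\sigma\le1$. For every integer $r$ with*
$$3\le r\le\max\{\Delta,\ 10^{-6}\chi\Delta\omega\},$$
*each of (F1) and (F2) occurs for some system in $\mathcal K(\Delta,\chi,\sigma)$.*

**Proof.** Proposition 4.1 covers $r\le\Delta$. Otherwise (7) holds, and we use the pinned torus.

For (F1), take $s=0$. Choose a pin $z$ with $\bar v_z=e_{\ell_*}$, and a point $i$ outside the class to which $\ell_*$ is assigned. Let $D$ have ones in positions $(u,z)$ and $(z,u)$ for all $u$ in cells $i$ and $i'$, and zeros elsewhere. By Proposition 4.3(b), $\langle D,X\rangle=0$ on $\Omega_r^0\cap\mathcal N$.

Let $W$ have the row $e_{\ell_*}$ at each vertex of cell $i$, and zero rows elsewhere. This vector is orthogonal to the reference vectors of all cell vertices and of all pins in $Z(i)$. Hence $\pi(\dot X)=0$, while $\langle D,\dot X\rangle=2k$. Lemmas 4.2 and 2.1 give (F1).

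For (F2), obtain $V^s$ from $\bar V$ by multiplying the rows of the cell vertices by $\sqrt{1-s}$. Let $\mathbf 1$ be the indicator vector of the cell vertices, and put
$$\hat X:=V^s(V^s)^T+s\mathbf 1\mathbf 1^T .$$
Then $\hat X\in\Omega^s$, and $\tau(\hat X)\le skm^3$ by (4). Take $s>0$ so small that $\hat X\in\mathcal N$ and Lemma 4.2 applies. By Proposition 4.3(a), $\hat X$ minimizes $\tau$ on $\Omega^s\cap\mathcal N$, with the positive value $skm^3$. Lemma 4.2 gives $\Omega_r^s\neq\emptyset$. □

**Corollary 4.5** *For $\Delta\ge12$, $4\le\chi\le\Delta+1$ and $0<\sigma\le1$, the bounds (3) hold. They also hold for the least rank from which, throughout $\mathcal K(\Delta,\chi,\sigma)$, every local minimizer of $\tau$ on $\Omega$ lies in $\Omega_r$.*

**Proof.** Combine Theorems 3.2 and 4.4. □

All these examples satisfy the Slater condition (55) of [9]. The torus examples use only equality constraints, with two distinct off-diagonal values. Their failure is not caused by a shortage of feasible rank: they are feasible at rank $2k+1\le\Delta/6+1$, however large $r$ is.

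## 5 The rank needed for feasibility

Gao and Sun point out that many bound constraints may rule out a small rank. The next theorem quantifies this. Its proof combines degree reduction by expanders, as in [14], with the trace inequality behind Welch's bound [18].

We use the following known fact [4, 10]. There is an absolute constant $K_0$ such that every sufficiently large even number is the order of a simple cubic graph on which
$$\operatorname*{avg}_v|f_v-\bar f|^2\le K_0\operatorname*{avg}_{u\sim v}|f_u-f_v|^2 \tag{13}$$
holds for all vector valued $f$ with mean $\bar f$.

**Theorem 5.1** *There is an absolute constant $\kappa_0>0$ with the following property. For all $\Delta\ge8$ and $0<\sigma\le1/2$, some system of equality constraints in $\mathcal K(\Delta,\Delta+1,\sigma)$ satisfies*
$$\operatorname{rank}(X)\ge\kappa_0\min\{\Delta^2/\sigma,\ (\Delta/\sigma)^{4/3}\}\quad\text{for all }X\in\Omega .$$

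**Proof.** In this proof put
$$k:=\lfloor\Delta/8\rfloor,\quad l:=\lceil(k^2\sigma)^{1/3}\rceil\le k,\quad b:=\lfloor2k/l\rfloor\ge2,$$
$$\alpha:=\frac{\sigma}{(1-\sigma)k},\quad \beta:=\frac{\sigma}{(1-\sigma)l},\quad \varepsilon:=\beta^2+\frac\alpha b .$$
We have $\alpha\le\beta\le1$. Since $b\ge k/l$ and $l^3\ge k^2\sigma$,
$$\varepsilon\le\frac{4\sigma^2}{l^2}+\frac{2\sigma l}{k^2}\le\frac{6\sigma l}{k^2}\le12\max\{\sigma/k^2,\ (\sigma/k)^{4/3}\}.$$
As $k\ge\Delta/16$, it suffices to force a rank of at least an absolute constant times $1/\varepsilon$.

Take a large integer $N\ge1/\varepsilon$. A *block* is an ordered $b$-tuple of distinct elements of $\{1,\dots,N\}$. Form a graph with labeled nodes as follows.

- For each block $B$ and each $s\in B$ there is a main node $(s,B)$, with label $e_s\in\mathbb R^N$. For fixed $s$, these nodes are joined by a cubic graph satisfying (13). Their number, $b!\binom{N-1}{b-1}$, is large and even.
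- For each block $B$, each pair $s<t$ in $B$ and each sign there is a test node, with label $(e_s\pm e_t)/\sqrt2$. It is joined to $(s,B)$ and $(t,B)$.

Replace each main node by a clique of $k$ vertices, each test node by a clique of $l$ vertices, and each edge by a complete bipartite graph. The resulting graph $G$ has maximum degree at most $4k+2bl\le\Delta$. Each vertex $u$ inherits the label $y_u$ of its node. Put
$$X^0:=(1-\sigma)\big(\langle y_u,y_v\rangle\big)_{u,v}+\sigma I,$$
and prescribe $\pi(X)=\pi(X^0)$. This system lies in $\mathcal K(\Delta,\Delta+1,\sigma)$.

Let $X\in\Omega$ have rank $r$, and realize it in $\mathbb R^r$. Average the vectors in each clique and divide by $\sqrt{1-\sigma}$. A main node gives a vector $g_{s,B}$ with $|g_{s,B}|^2=1+\alpha$. Adjacent main nodes give vectors at squared distance $2\alpha$. A test node gives a vector $h$ with $|h|^2=1+\beta$ and $\langle h,g_{s,B}\pm g_{t,B}\rangle=\sqrt2$. The Cauchy–Schwarz inequality, used for both signs, yields
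$$|\langle g_{s,B},g_{t,B}\rangle|\le1+\alpha-\frac1{1+\beta}\le2\beta\qquad(s\ne t). \tag{14}$$
By Gershgorin's theorem, it follows that
$$\sum_{t\in B}\langle w,g_{t,B}\rangle^2\le(1+2b\beta)|w|^2\quad\text{for all }w\in\mathbb R^r. \tag{15}$$

Let $\bar g_s$ be the mean of $g_{s,B}$ over $B\ni s$, and put $w_{s,B}:=g_{s,B}-\bar g_s$. For each $s$, (13) gives $\operatorname{avg}|w|^2\le2K_0\alpha$. Along an edge $uv$ of the cubic graph,
$$(|w_u|^2-|w_v|^2)^2\le4\alpha(|w_u|^2+|w_v|^2).$$
Applying (13) to the function $|w|^2$ therefore gives
$$\operatorname{avg}|w|^4\le(2K_0\alpha)^2+16K_0^2\alpha^2=20K_0^2\alpha^2 .$$

Within a block, suppressing $B$, we have
$$\langle\bar g_s,\bar g_t\rangle=\langle g_s,g_t\rangle-\langle w_s,g_t\rangle-\langle g_s,w_t\rangle+\langle w_s,w_t\rangle .$$
Square this identity, and average over all blocks and all ordered pairs of distinct elements in them. By (14) and (15),
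$$\operatorname*{avg}_{s\ne t}\langle\bar g_s,\bar g_t\rangle^2\le4\Big(4\beta^2+\frac{4K_0\alpha(1+2b\beta)}{b-1}+20K_0^2\alpha^2\Big)\le K_1\varepsilon$$
for an absolute constant $K_1$.

If $\alpha>1/(4K_0)$, then $\varepsilon>1/(16K_0^2)$, and $r\ge1$ already gives the required bound. Otherwise $|\bar g_s|^2=1+\alpha-\operatorname{avg}|w|^2$ lies in $[1/2,2]$. The Gram matrix $M$ of $\bar g_1,\dots,\bar g_N$ has rank at most $r$, so
$$N^2/4\le(\operatorname{tr}M)^2\le r\|M\|^2\le r(4N+K_1\varepsilon N^2)\le r(4+K_1)\varepsilon N^2 .$$
Thus $r\ge1/(4(4+K_1)\varepsilon)$. □

For $\sigma\le\Delta^{-2}$, the minimum in Theorem 5.1 equals $\Delta^2/\sigma$. In this range, with only the degree restricted, no other penalty or algorithm can improve the rank condition of Theorem 3.2 by more than a constant factor, because problem (1) itself may be infeasible.

## 6 Conclusions

For $\Delta\ge12$ and $4\le\chi\le\Delta+1$, we have shown that the exactness observed by Gao and Sun can be guaranteed from a rank of order $\Delta+\chi\Delta(1-\sigma)/\sigma$, and not from any smaller order. The same threshold governs the absence of infeasible local minimizers of the penalty term.

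Three questions remain. The constants in (3) are far apart, and we have not tried to optimize them. The torus construction does not cover degrees below twelve. Finally, for $\Delta^{-2}<\sigma\le1/2$, our bounds place the worst-case rank needed for feasibility between the orders $(\Delta/\sigma)^{4/3}$ and $\Delta^2/\sigma$. We do not know whether it is of smaller order than the threshold for exactness in this range.

## References

[1] R. Andreani, J.M. Martínez and M.L. Schuverdt, *On second-order optimality conditions for nonlinear programming*, Optimization 56 (2007), pp. 529–542.

[2] A.I. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete & Computational Geometry 13 (1995), pp. 189–202.

[3] S. Bi and S. Pan, *Error bounds for rank constrained optimization problems and applications*, Operations Research Letters 44 (2016), pp. 336–341; arXiv:1603.07070.

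[4] B. Bollobás, *The isoperimetric number of random regular graphs*, European Journal of Combinatorics 9 (1988), pp. 241–244.

[5] J. Briët, F.M. de Oliveira Filho and F. Vallentin, *Grothendieck inequalities for semidefinite programs with rank constraint*, Theory of Computing 10 (2014), pp. 77–105.

[6] R. Chen, D.F. Sun and L. Zhang, *On error bounds for rank-constrained affine matrix sets*, arXiv:2510.01709.

[7] R. Connelly and W. Whiteley, *Second-order rigidity and prestress stability for tensegrity frameworks*, SIAM Journal on Discrete Mathematics 9 (1996), pp. 453–491.

[8] K. Fan, *On a theorem of Weyl concerning eigenvalues of linear transformations I*, Proceedings of the National Academy of Sciences of the USA 35 (1949), pp. 652–655.

[9] Y. Gao and D.F. Sun, *A majorized penalty approach for calibrating rank constrained correlation matrix problems*, technical report, National University of Singapore, May 2010.

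[10] S. Hoory, N. Linial and A. Wigderson, *Expander graphs and their applications*, Bulletin of the American Mathematical Society 43 (2006), pp. 439–561.

[11] J.-L. Krivine, *Constantes de Grothendieck et fonctions de type positif sur les sphères*, Advances in Mathematics 31 (1979), pp. 16–30.

[12] M. Laurent and A. Varvitsiotis, *A new graph parameter related to bounded rank positive semidefinite matrix completions*, Mathematical Programming 145 (2014), pp. 291–325.

[13] S. Mei, T. Misiakiewicz, A. Montanari and R.I. Oliveira, *Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality*, Proceedings of the Conference on Learning Theory, 2017.

[14] C.H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, Journal of Computer and System Sciences 43 (1991), pp. 425–440.

[15] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Mathematics of Operations Research 23 (1998), pp. 339–358.

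[16] Y. Qian, S. Pan and Y. Liu, *Calmness of partial perturbation to composite rank constraint systems and its applications*, arXiv:2102.10373.

[17] J. Rauch and M. Taylor, *Potential and scattering theory on wildly perturbed domains*, Journal of Functional Analysis 18 (1975), pp. 27–59.

[18] L.R. Welch, *Lower bounds on the maximum cross correlation of signals*, IEEE Transactions on Information Theory 20 (1974), pp. 397–399.

[19] *The Grothendieck landscape for a class of SDPs*, preprint, arXiv:2612.40367.

## Appendix A. Proof of Lemma 2.2

Partition the torus into translates of the grid $\{0,\dots,L-1\}^3$. Each translate contains a zero of $f$, so it suffices to prove the inequality on one grid. Let $\mathcal D$ be the sum of $(f_i-f_j)^2$ over its edges, and let $\bar f$ be the mean of $f$ on it.

The Laplacian of the path on $L$ vertices has orthonormal eigenvectors proportional to $\cos(\pi p(x+\frac12)/L)$, for $0\le p<L$. Their entries are at most $\sqrt{2/L}$ in absolute value, and their eigenvalues are $4\sin^2(\pi p/(2L))\ge4p^2/L^2$. Taking products, the grid has orthonormal eigenvectors $\phi_p$, indexed by $p\in\{0,\dots,L-1\}^3$, with $\phi_p(x)^2\le8/L^3$ and eigenvalues $\lambda_p\ge4|p|^2/L^2$.

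At most $(j+1)^3-j^3\le7j^2$ indices $p$ have largest coordinate $j\ge1$. Hence $\sum_{p\ne0}|p|^{-2}\le7L$. By the Cauchy–Schwarz inequality, every grid point $x$ satisfies
$$(f_x-\bar f)^2\le\mathcal D\sum_{p\ne0}\frac{\phi_p(x)^2}{\lambda_p}\le\frac{2\mathcal D}{L}\sum_{p\ne0}|p|^{-2}\le14\mathcal D .$$
At a zero of $f$ this gives $\bar f^2\le14\mathcal D$. Therefore
$$\sum_xf_x^2=\sum_x(f_x-\bar f)^2+L^3\bar f^2\le28L^3\mathcal D .$$
Summing over the translates proves the lemma. □
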